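# The Exact Gain from Averaging Several Sweeps in Stationary Modulus-Based Iterations for Symmetric Positive Definite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation two-sweep modulus-based method replaces the current iterate by averages of the last two. We determine how much can be gained by averaging $s$ sweeps. We consider stationary methods with scalar splitting and parameter matrices, and symmetric system matrices with spectrum in $[\mu,L]$, $0<\mu<L$. Let $\kappa=L/\mu$ and $\xi=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Among such methods that do not extrapolate, the best worst-case convergence factor is exactly
$$\rho_s=\frac{\xi+\xi^s}{1+\xi^{s+1}}.$$
An explicit method with one matrix-vector product per step attains it globally, for every active set. If $s\le\sqrt\kappa$, all weights can be taken non-negative. Thus $s$ sweeps improve the best one-sweep rate by a factor of at most $s$, and this factor tends to $s$ as $\kappa\to\infty$.

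**AMS subject classifications:** 65F10, 65K15, 90C33

**Key words:** Linear complementarity problem, modulus-based iteration, multi-sweep method, optimal relaxation parameters, convergence factor.

## 1. Introduction

Given $A\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbf R^n$ such that
$$z\ge0,\qquad w:=Az+q\ge0,\qquad z^{\mathsf T}w=0. \tag{1.1}$$
Modulus methods remove the constraints by writing $z$ and $w$ in terms of a free vector $x$ and its modulus $|x|$. They go back to van Bokhoven [16] and were developed by Dong and Jiang [6] and by Bai [1], who introduced matrix splittings. Wu and Li [17] let each step use two earlier sweeps. Further variants are described in [2, 9].

Peng, Wang and Li [11] combined the last two sweeps with relaxation parameters $\omega_1,\omega_2$, obtaining the RTMS method. Their experiments use $\omega_1,\omega_2\in[0,1]$, so that the sweeps are merely averaged, and show a clear saving of iterations. Their convergence conditions are the same for all such parameters and do not explain the saving. They leave the optimal parameters open.

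This raises the following question. *How much speed can be gained by averaging old sweeps, and how does the gain depend on their number?*

We answer it for stationary methods with scalar splitting and parameter matrices, and for symmetric $A$ with spectrum in $[\mu,L]$.

1. An $s$-sweep method that does not extrapolate, in the sense of Section 3, has worst-case factor at least $\rho_s$ (Theorem 4.1). In particular, the Jacobi-type RTMS method with $\omega_1,\omega_2\in[0,1]$ can at most double the optimal one-sweep rate.
2. For every $s$ and $\kappa$, an explicit method of this kind attains $\rho_s$ for all $q$ and all initial vectors (Theorem 4.2).
3. For $s\le\sqrt\kappa$, the factor $\rho_s$ is attained by Bai's iteration with a single change: $A$ is applied to a convex combination of the last $s$ sweeps.

The closest results known to us concern linear recurrences. Repnikov, Faleichik and Moisa [12] constructed first-order explicit $s$-step Adams-type methods with real stability interval of length $2s$. Their coefficients are the limit of our weights as $\kappa\to\infty$. Dmitrishin and Khamitova [5] found the largest stability interval obtainable by averaging delayed values of a map. Our lower bound holds for finite $\kappa$ and allows both kinds of averaging at once, and our upper bound is global for the nonsmooth problem (1.1).

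For linear systems, extrapolation gives the Chebyshev factor $\xi$ [8], and $\rho_s$ decreases to $\xi$ as $s\to\infty$. The recent proximal triple momentum method [15] covers a larger class of problems and guarantees the factor $1-1/\sqrt\kappa$ for (1.1). Our method with non-negative weights and $s=\lfloor\sqrt\kappa\rfloor$ has $1-\rho_s\sim2\tanh(1)/\sqrt\kappa\approx1.52/\sqrt\kappa$.

The proofs use two ideas from control theory. One is Tannenbaum's gain-margin argument [13], applied to optimisation in [14]. The other is the use of Zames–Falb multipliers [18] in exponentially weighted form [3, 10]. The dependence on $s$ comes from applying the gain-margin argument to a self-reciprocal companion of the characteristic polynomial. The case of equality then supplies both the weights and the multiplier.

Section 2 collects the tools, and Section 3 defines the methods. Section 4 proves the two bounds. Section 5 evaluates them in examples, and Section 6 lists what remains open.

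## 2. Preliminaries

Vector inequalities and $|x|$ are componentwise, and $\|\cdot\|$ is the Euclidean norm. Fix $0<\mu<L$. Let $\mathcal S(\mu,L)$ be the set of real symmetric matrices of any order with spectrum in $[\mu,L]$. For such $A$, problem (1.1) has a unique solution $z_*$ [4], and we write $w_*=Az_*+q$. Put
$$\kappa=\frac L\mu,\qquad \xi=e^{-\eta}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \sigma=\cosh\eta=\frac{L+\mu}{L-\mu}.$$
For an integer $s\ge1$ define
$$h_j=\cosh\frac{(s+1-2j)\eta}{2}\quad(0\le j\le s+1),\qquad \rho_s=\frac{h_1}{h_0}=\frac{\xi+\xi^s}{1+\xi^{s+1}}.$$
Since $\tanh(\eta/2)=1/\sqrt\kappa$, the addition formulas give
$$\frac{1-\rho_s}{1+\rho_s}=\frac1{\sqrt\kappa}\tanh\frac{s\eta}2. \tag{2.1}$$

Let $\mathbf D$ be the open unit disc. If $p$ is holomorphic in $\mathbf D$, $\operatorname{Re}p\ge0$ and $p(0)=1$, then the Schwarz lemma yields the classical estimates [7]
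$$\frac{1-|\zeta|}{1+|\zeta|}\le\operatorname{Re}p(\zeta)\le|p(\zeta)|\le\frac{1+|\zeta|}{1-|\zeta|},\qquad |p'(0)|\le2. \tag{2.2}$$

For a real polynomial $P$ of degree at most $s$, set
$$\widehat P(\zeta)=P(\zeta)+\zeta^{s+1}P(1/\zeta).$$
The map $P\mapsto\widehat P$ is linear, and $\widehat P(0)=P(0)$. The next two lemmas are known, and we include their short proofs.

**Lemma 2.1.** *If $P(0)=1$ and $P$ has no zeros in $\mathbf D$, then $\widehat P$ has no zeros in $\mathbf D$.*

*Proof.* Write $P=\prod_{i=1}^s(1-t_i\zeta)$ with $|t_i|\le1$. As $P$ is real, $\zeta^sP(1/\zeta)=\prod_i(\zeta-\bar t_i)$. In $\mathbf D$ we have $|\zeta-\bar t_i|\le|1-t_i\zeta|$, so $|\zeta^{s+1}P(1/\zeta)|<|P(\zeta)|$. □

**Lemma 2.2** (cf. [13, 14]). *Let $E,C$ be polynomials with $E(0)=1$ and $C(0)=0$. Suppose that $E+\lambda C$ has no zeros in $\mathbf D$ for any $\lambda\in[\mu,L]$. Then $E$ has no zeros in $|\zeta|<\xi$, and $(L-\mu)|C'(0)|\le4$.*

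*Proof.* The function $F=(E+LC)/(E+\mu C)$ is holomorphic in $\mathbf D$. It omits $(-\infty,0]$, because $F(\zeta)=-t\le0$ would make $\zeta$ a zero of $E+\lambda C$ with $\lambda=(L+t\mu)/(1+t)$. Hence (2.2) applies to the principal root $p=\sqrt F$.

If $E(\zeta)=0$ with $\zeta\in\mathbf D$, then $F(\zeta)=\kappa$. Thus $\sqrt\kappa\le(1+|\zeta|)/(1-|\zeta|)$, that is, $|\zeta|\ge\xi$. Finally, $(L-\mu)C'(0)=F'(0)=2p'(0)$. □

## 3. Relaxation Multi-Sweep Iteration Methods

For an iterate $x^{(k)}$, write
$$z^{(k)}=\tfrac12\big(|x^{(k)}|+x^{(k)}\big),\qquad v^{(k)}=\tfrac12\big(|x^{(k)}|-x^{(k)}\big).$$
This is the normalisation $\gamma=2$ of [1, 11]. For a splitting $A=M-N$ and a positive diagonal matrix $\Omega$, the vector $x_*=z_*-\Omega^{-1}w_*$ satisfies
$$(\Omega+M)x_*=Nx_*+(\Omega-A)|x_*|-2q.$$

**Method 3.1** (RTMS iteration method [11]). *Given $x^{(0)},x^{(1)}$, solve for $k\ge1$*
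$$(\Omega+M)x^{(k+1)}=N\big[\omega_1x^{(k)}+(1-\omega_1)x^{(k-1)}\big]+(\Omega-A)\big[(1-\omega_2)|x^{(k)}|+\omega_2|x^{(k-1)}|\big]-2q.$$

We take $M=mI$ and $\Omega=\omega I$, allow $s$ sweeps, and give each term its own weights.

**Method 3.2** (Relaxation multi-sweep, or RMMS, iteration method). *Let $m\ge0$ and $\omega>0$. Let $a,a',b,b'\in\mathbf R^s$ each have entries summing to one. Given $x^{(0)},\dots,x^{(s-1)}$, compute for $k\ge s-1$*
$$(\omega+m)x^{(k+1)}=\sum_{j=1}^s\Big[(ma_jI-a_j'A)x^{(k+1-j)}+(\omega b_jI-b_j'A)|x^{(k+1-j)}|\Big]-2q. \tag{3.1}$$

The coefficients may depend on $\mu$ and $L$, but not on $k$. The vector $x_*=z_*-w_*/\omega$ is a fixed point. We call the method

- *convex* if $a,a',b,b'\ge0$;
- *non-extrapolating* if $d_j:=(ma_j+\omega b_j)/(m+\omega)\ge0$ for all $j$.

Convex methods are non-extrapolating. To interpret the weaker condition, substitute $x=z-v$ and $|x|=z+v$ in (3.1). The part of $x^{(k+1)}$ that involves none of $A$, $q$, $v$ is $\sum_jd_jz^{(k+1-j)}$, and the condition makes it a convex combination. The signs of $a'$ and $b'$ are unrestricted.

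The *worst-case convergence factor* of a method $\mathcal M$ is
$$R(\mathcal M)=\limsup_{k\to\infty}\left(\sup\frac{\|z^{(k)}-z_*\|}{\max_{0\le j<s}\|x^{(j)}-x_*\|}\right)^{1/k}.$$
The supremum is over all $A\in\mathcal S(\mu,L)$, all $q$, and all initial vectors not all equal to $x_*$.

**Remark 3.1.** With scalar $M$ and $\Omega$, Method 3.1 is the case
$$s=2,\qquad a=a'=(\omega_1,1-\omega_1),\qquad b=b'=(1-\omega_2,\omega_2).$$
It is convex if $\omega_1,\omega_2\in[0,1]$. The Jacobi-type choice $M=mD$, $\Omega=\omega D$ with $D=\operatorname{diag}(A)$ reduces to the scalar one under the substitution $x\mapsto D^{1/2}x$. Then $[\mu,L]$ has to contain the spectrum of $D^{-1}A$.

We now define the optimal weights. Put $\rho=\rho_s$ and
$$\theta=\frac{2\sinh\eta}{s\sinh\eta+\sinh s\eta},\qquad Y_j=\frac\theta{h_1}\Big(h_j+2\sum_{i=j+1}^sh_i\cosh\big((i-j)\eta\big)\Big),\qquad c_j=\frac{2\rho^jY_j}{L-\mu} \tag{3.2}$$
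for $1\le j\le s$. All these numbers are positive. Further, let
$$G(\zeta)=1-\sum_{j=1}^{s-1}g_j\zeta^j,\qquad g_j=(\sigma-1)\sum_{i=j+1}^sY_i. \tag{3.3}$$

**Method 3.3** (Optimal convex method). *For $k\ge s-1$ compute*
$$x^{(k+1)}=\frac{1-\rho}2x^{(k)}+\frac{1+\rho}2|x^{(k)}|-\sum_{j=1}^sc_j\big(Az^{(k+1-j)}+q\big).$$

**Method 3.4** (Optimal non-extrapolating method). *Define $e_j$ by $1+\sum_{j=1}^se_j\zeta^j=(1+\rho\zeta)G(\rho\zeta)$. For $k\ge s-1$ compute*
$$x^{(k+1)}=z^{(k)}+\sum_{j=1}^se_jv^{(k+1-j)}-\sum_{j=1}^sc_j\big(Az^{(k+1-j)}+q\big). \tag{3.4}$$

**Remark 3.2.** Both methods need one product with $A$ per step. Both have the form (3.4) with
$$1+\sum_je_j\zeta^j=(1+\rho\zeta)\Gamma(\rho\zeta),$$
where $\Gamma=1$ for Method 3.3 and $\Gamma=G$ for Method 3.4.

To place them in the family (3.1), put $\tau=\sum_jc_j$ and $Q=(1+\rho)\Gamma(\rho)$. Lemma 4.2 below gives $0<Q<2$. Take
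$$\omega=\frac Q\tau,\quad m=\frac{2-Q}\tau,\quad ma_j=\frac{\delta_{j1}-e_j}\tau,\quad \omega b_j=\frac{\delta_{j1}+e_j}\tau,\quad a_j'=b_j'=\frac{c_j}\tau .$$
Then $d=(1,0,\dots,0)$, so both methods are non-extrapolating. For Method 3.3 we also have $a=b=d$, so it is convex.

## 4. Convergence Analysis

### 4.1. The lower bound

As long as its iterates are positive, (3.1) is a linear recurrence. On an eigenvector of $A$ with eigenvalue $\lambda$, its characteristic polynomial in the backward shift $\zeta$ is
$$P_\lambda(\zeta)=1-\sum_{j=1}^sd_j\zeta^j+\lambda\sum_{j=1}^sf_j\zeta^j,\qquad f_j=\frac{a_j'+b_j'}{\omega+m}. \tag{4.1}$$

**Lemma 4.1.** *Let $d_j\ge0$ with $\sum_jd_j=1$, let the $f_j$ be arbitrary real numbers, and let $r>0$. If $P_\lambda$ has no zeros in $|\zeta|<r$ for any $\lambda\in[\mu,L]$, then $r\le1/\rho_s$. Equality requires $d_1=1$.*

*Proof.* Write $P_\lambda(r\zeta)=E(\zeta)+\lambda C(\zeta)$, where $E=1-\sum_jd_jr^j\zeta^j$. By Lemma 2.1, $\widehat E+\lambda\widehat C$ has no zeros in $\mathbf D$ for $\lambda\in[\mu,L]$. Lemma 2.2, applied to $\widehat E$ and $\widehat C$, shows that $\widehat E$ does not vanish on $[0,\xi)$. Since $\widehat E(0)=1$, we get $\widehat E(\xi)\ge0$, that is,
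$$\sum_{j=1}^sd_jr^j\big(\xi^j+\xi^{s+1-j}\big)\le1+\xi^{s+1}.$$
After division by $2\xi^{(s+1)/2}$, this reads $\sum_jd_jr^jh_j\le h_0$.

The function $\ln\cosh$ is strictly convex. Hence $h_j/h_0\ge(h_1/h_0)^j=\rho_s^j$, with strict inequality for $j\ge2$. It follows that $\sum_jd_j(r\rho_s)^j\le1$, so $r\rho_s\le1$. If $r\rho_s=1$, then $d_j=0$ for all $j\ge2$. □

**Theorem 4.1.** *Every non-extrapolating $s$-sweep RMMS method $\mathcal M$ satisfies $R(\mathcal M)\ge\rho_s$.*

*Proof.* Let $\lambda\in[\mu,L]$ and $P_\lambda(\zeta_0)=0$. Take $n=1$, $A=\lambda$ and $q=-\lambda$, so that $z_*=x_*=1$. Fix $k$, and choose $\varphi$ so that $e^{\mathrm i\varphi}\zeta_0^{-k}$ is real. For small $\varepsilon>0$, the numbers
$$x^{(l)}=1+\varepsilon\operatorname{Re}\big(e^{\mathrm i\varphi}\zeta_0^{-l}\big),\qquad 0\le l\le k,$$
are positive and satisfy (3.1). The supremum in the definition of $R(\mathcal M)$ is therefore at least $|\zeta_0|^{-k}/\max\{1,|\zeta_0|^{1-s}\}$.

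Thus $R(\mathcal M)\ge1/|\zeta_0|$. No $P_\lambda$ has a zero in $|\zeta|<1/R(\mathcal M)$, and Lemma 4.1 applies. □

For two sweeps, the bound holds for each individual matrix.

**Corollary 4.1.** *Let $A$ be symmetric positive definite, $D=\operatorname{diag}(A)$ and $z_*>0$. Let $\mu<L$ be the extreme eigenvalues of $D^{-1}A$. Apply Method 3.1 with $M=D/\alpha$ and $\Omega=\omega D$, where $\alpha,\omega>0$ and $\omega_1,\omega_2\in[0,1]$. Near $x_*$ the iteration is affine, and its iteration matrix has spectral radius at least*
$$\rho_2=\frac{\kappa-1}{\kappa+3}.$$

*Proof.* Let $r>0$ be such that the spectral radius is at most $1/r$. Then $P_\mu(r\zeta)$ and $P_L(r\zeta)$ have no zeros in $\mathbf D$. A real polynomial $1+p_1\zeta+p_2\zeta^2$ has this property exactly when $|p_2|\le1$ and $|p_1|\le1+p_2$. These conditions are convex, so they hold for all $\lambda\in[\mu,L]$. Lemma 4.1 gives $1/r\ge\rho_2$. □

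### 4.2. The optimal weights

From now on, let $r=1/\rho_s$ and
$$E(\zeta)=1-r\zeta,\qquad C(\zeta)=\sum_{j=1}^sc_jr^j\zeta^j=\frac{2\zeta Y(\zeta)}{L-\mu},\qquad Y(\zeta)=\sum_{j=1}^sY_j\zeta^{j-1}.$$

**Lemma 4.2.** *There is a real polynomial $H$ with $H(0)=1$ such that:*

*(a) $E+\mu C=(1-\zeta)G$ and $E+LC=(1+\zeta)H$;*

*(b) $g_j>0$ and $\sum_jg_j<1$, so $G$ has no zeros in the closed unit disc;*

*(c) $\operatorname{Re}(H/G)\ge0$ in $\mathbf D$;*

*(d) $G(r)\ge0$ if and only if*
$$s\tanh\frac{s\eta}2\le\sqrt\kappa. \tag{4.2}$$

*Proof.* Put
$$\Lambda=1-2\sigma\zeta+\zeta^2,\qquad W=\sum_{j=1}^s\frac{h_j}{h_1}\zeta^{j-1}.$$
The zeros of $\Lambda$ are $\xi$ and $1/\xi$. We have $h_{s+1-j}=h_j$ and $h_{j+1}-2\sigma h_j+h_{j-1}=0$. Hence $W(\zeta)=\zeta^{s-1}W(1/\zeta)$ and
$$\Lambda W=1-r\zeta-r\zeta^s+\zeta^{s+1}=\widehat E. \tag{4.3}$$

We first show that
$$\Lambda Y=2E-\theta(1-\zeta^2)W. \tag{4.4}$$
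Using $h_j/h_1=(\xi^{j-1}+\xi^{s-j})/(1+\xi^{s-1})$, we find
$$E(\xi)=\frac{\xi^{s-1}(1-\xi^2)}{1+\xi^{s-1}},\qquad W(\xi)=\frac{\xi^{s-1}}{1+\xi^{s-1}}\Big(s+\frac{\sinh s\eta}{\sinh\eta}\Big).$$
By the choice of $\theta$, the right side of (4.4) vanishes at $\xi$. When $\xi$ is replaced by $1/\xi$, both $E$ and $(1-\zeta^2)W$ are multiplied by $-\xi^{-s-1}$. This follows from (4.3) and the symmetry of $W$. So the right side also vanishes at $1/\xi$ and is divisible by $\Lambda$.

For large $|\zeta|$ we have $E/\Lambda=O(1/\zeta)$ and
$$\frac{\zeta^2-1}{\Lambda}=1+2\sum_{l\ge1}\cosh(l\eta)\zeta^{-l}.$$
Comparing non-negative powers of $\zeta$ shows that the quotient has the coefficients $Y_j$ of (3.2). This proves (4.4), and in particular $Y(0)=2-\theta$.

(a) Define $\widetilde G$ and $H$ by
$$2\widetilde G=(1-\zeta)Y+\theta(1+\zeta)W,\qquad 2H=(1+\zeta)Y+\theta(1-\zeta)W. \tag{4.5}$$
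Both equal $1$ at $\zeta=0$. We have
$$\mu C=(\sigma-1)\zeta Y,\qquad LC=(\sigma+1)\zeta Y,\qquad \Lambda+2(\sigma\mp1)\zeta=(1\mp\zeta)^2.$$
Together with (4.4), these give $E+\mu C=(1-\zeta)\widetilde G$ and $E+LC=(1+\zeta)H$.

For $j\ge1$, the coefficient of $\zeta^j$ in $\widetilde G$ is therefore minus the sum of the coefficients of $\zeta^{j+1},\dots,\zeta^s$ in $E+\mu C$. This is $-g_j$, so $\widetilde G=G$.

(b) Positivity follows from (3.3). By (4.5), $1-\sum_jg_j=G(1)=\theta W(1)>0$.

(c) Replace $\zeta$ by $1/\zeta$ in (4.4), multiply by $\zeta^{s+1}$, and add the result to (4.4). By (4.3),
$$Y(\zeta)+\zeta^{s-1}Y(1/\zeta)=2W(\zeta).$$
On $|\zeta|=1$, multiplication by $\overline W$ gives $\operatorname{Re}(Y\overline W)=|W|^2$. There $(1+\zeta)(1-\bar\zeta)$ is purely imaginary, so (4.5) yields
$$4\operatorname{Re}(H\overline G)=\theta\big(|1+\zeta|^2+|1-\zeta|^2\big)|W|^2=4\theta|W|^2\ge0.$$
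By (b), $H/G$ is holomorphic near the closed disc. The minimum principle proves (c).

(d) Equations (4.4) and (4.5) give
$$\Lambda G=(1-\zeta)E-\theta(\sigma-1)\zeta(1+\zeta)W.$$
Since $E(1/r)=0$, (4.3) shows that $E(r)=\Lambda(r)W(r)$. Also, $r=\sigma+\sinh\eta\,\tanh((s-1)\eta/2)$ implies $\Lambda(r)=-\sinh^2\eta/h_1^2$. Hence
$$G(r)=(1+r)W(r)\left[\frac{\theta(\sigma-1)h_0h_1}{\sinh^2\eta}-\frac{r-1}{r+1}\right].$$
Let $T=\tanh(s\eta/2)$. We use (2.1) and the identities
$$\sigma-1=\frac{\sinh\eta}{\sqrt\kappa},\qquad \sigma+1=\sqrt\kappa\sinh\eta,\qquad 2h_0h_1=\cosh s\eta+\sigma,\qquad T\sinh s\eta=\cosh s\eta-1.$$
The bracket becomes
$$\frac{\cosh s\eta+\sigma-T(s\sinh\eta+\sinh s\eta)}{\sqrt\kappa\,(s\sinh\eta+\sinh s\eta)}=\frac\theta2\Big(1-\frac{sT}{\sqrt\kappa}\Big).$$
As $W(r)>0$, this proves (d). □

### 4.3. Global convergence

**Theorem 4.2.** *Let $A\in\mathcal S(\mu,L)$, and let $q$ and the initial vectors be arbitrary. Generate $x^{(k)}$ either by Method 3.4, or by Method 3.3 under condition (4.2). Then*
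$$\|z^{(k)}-z_*\|\le K(k+1)^{3/2}\rho_s^{\,k}\max_{0\le j<s}\|x^{(j)}-x_*\|,\qquad k\ge0,$$
*where $K$ depends only on $s$ and $\kappa$.*

*Proof.* Denote the maximum by $\Delta$. The constants $K_1,K_2$ below depend only on $s$ and $\kappa$.

Let $\Gamma$ be as in Remark 3.2 and put $\Pi=G/\Gamma$. Thus $\Pi=G$ for Method 3.3 and $\Pi=1$ for Method 3.4. In both cases, Lemma 4.2 gives
$$\Pi=1-\sum_{j\ge1}\pi_j\zeta^j,\qquad\pi_j\ge0,\qquad\sum_j\pi_jr^j\le1,\qquad \Pi(1)>0. \tag{4.6}$$

*Step 1: the error equation.* With $v_*=w_*/\omega$, set
$$y_k=r^k(z^{(k)}-z_*),\qquad u_k=r^k(v^{(k)}-v_*).$$
Consider the formal power series $y=\sum_{k\ge0}y_k\zeta^k$ and $u=\sum_{k\ge0}u_k\zeta^k$. Subtract the fixed-point equation from (3.4), use $x=z-v$, and multiply by $r^{k+1}$. This gives
$$(EI+CA)y=(1+\zeta)\Gamma u+p,$$
where $p$ is a vector polynomial of degree less than $s$. Its coefficients have norm at most $K_1\Delta$, because taking positive and negative parts is nonexpansive.

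Let $B=(A-\mu I)/(L-\mu)$. Both $B$ and $I-B$ are positive semidefinite. By Lemma 4.2(a),
$$EI+CA=(1-\zeta)G\,(I-B)+(1+\zeta)H\,B.$$
Put $\tilde y=\Pi y$ and $\tilde p=p/((1+\zeta)\Gamma)$. Then
$$\Phi\tilde y=u+\tilde p,\qquad \Phi(\zeta)=\frac{1-\zeta}{1+\zeta}(I-B)+\frac{H(\zeta)}{G(\zeta)}B. \tag{4.7}$$
The coefficients of $1/\Gamma$ are non-negative and sum to $1/\Gamma(1)$. Hence $\|\tilde p_k\|\le K_2\Delta$ for all $k$.

*Step 2: complementarity.* Put $\alpha_i=v_*^{\mathsf T}z^{(i)}\ge0$ and $\beta_k=z_*^{\mathsf T}v^{(k)}\ge0$. We have $z_*^{\mathsf T}v_*=0$ and $(z^{(i)})^{\mathsf T}v^{(k)}\ge0$, with equality for $i=k$. Therefore
$$y_i^{\mathsf T}u_k\ge-r^{i+k}(\alpha_i+\beta_k),$$
again with equality for $i=k$. It follows that
$$\tilde y_k^{\mathsf T}u_k\le-r^{2k}(\alpha_k+\beta_k)+\sum_{1\le j\le k}\pi_jr^{2k-j}(\alpha_{k-j}+\beta_k).$$

Fix $0<t<1$ and an integer $\ell\ge0$. Multiply by $t^{2k}$ and sum over $0\le k\le\ell$. On the right side, the coefficients of $\alpha_i$ and $\beta_k$ are at most
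$$-(tr)^{2i}\Big(1-\sum_j\pi_jr^jt^{2j}\Big)\qquad\text{and}\qquad-(tr)^{2k}\Big(1-\sum_j\pi_jr^{-j}\Big),$$
respectively. Both are non-positive by (4.6), since $r>1$. Thus
$$\sum_{k=0}^\ell t^{2k}\,\tilde y_k^{\mathsf T}u_k\le0. \tag{4.8}$$

*Step 3: positivity of $\Phi$.* By Lemma 4.2(c), the estimates (2.2) apply to both scalar functions in (4.7). On $|\zeta|=t$, the eigenvalues of the Hermitian part of $\Phi$ are therefore at least $(1-t)/(1+t)$.

The first $\ell+1$ coefficients of $\Phi\tilde y$ do not change if $\tilde y$ is truncated at degree $\ell$. Apply Parseval's identity on $|\zeta|=t$ to the truncated series, and then use (4.7) and (4.8):
$$\frac{1-t}{1+t}\sum_{k=0}^\ell t^{2k}\|\tilde y_k\|^2\le\sum_{k=0}^\ell t^{2k}\,\tilde y_k^{\mathsf T}(\Phi\tilde y)_k\le\sum_{k=0}^\ell t^{2k}\,\tilde y_k^{\mathsf T}\tilde p_k .$$
The Cauchy–Schwarz inequality now gives
$$t^\ell\|\tilde y_\ell\|\le\frac{1+t}{1-t}\cdot\frac{K_2\Delta}{\sqrt{1-t^2}}\le\frac{2K_2\Delta}{(1-t)^{3/2}}.$$
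Choosing $t=(\ell+1)/(\ell+2)$, we obtain $\|\tilde y_\ell\|\le2eK_2\Delta(\ell+2)^{3/2}$.

Finally, $y=\tilde y/\Pi$, and the coefficients of $1/\Pi$ are non-negative with sum $1/\Pi(1)$. Hence $\|y_k\|\le K(k+1)^{3/2}\Delta$, which is the assertion. □

**Corollary 4.2.** *For all $s\ge1$ and $\kappa>1$, the minimum of $R(\mathcal M)$ over non-extrapolating $s$-sweep RMMS methods equals $\rho_s$. Under (4.2), and in particular for $s\le\sqrt\kappa$, the minimum over convex methods also equals $\rho_s$. Moreover,*
$$\frac{\ln\rho_s}{\ln\rho_1}\le s,\qquad \lim_{\kappa\to\infty}\frac{\ln\rho_s}{\ln\rho_1}=s\quad\text{for fixed }s,$$
*and $\ln\rho_s/\ln\xi\to\tanh\beta$ if $\kappa\to\infty$ and $s/\sqrt\kappa\to\beta$.*

*Proof.* The first two statements follow from Theorems 4.1 and 4.2 and Remark 3.2. For the others, write
$$-\ln\rho_s=\psi(s\eta/2),\qquad \psi(t)=\int_{t-\eta/2}^{t+\eta/2}\tanh y\,dy.$$
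The function $\psi$ vanishes at $0$ and is concave on $[0,\infty)$. Hence $\psi(s\eta/2)\le s\,\psi(\eta/2)$. The limits follow from the integral and $\eta\sim2/\sqrt\kappa$. □

**Remark 4.1.** The experiments in [11] take $\omega_2=0$, so that $A$ acts only on the newest modulus. With that restriction, additional sweeps give only a bounded gain.

Indeed, let $\mathcal M$ be convex with $b'=(1,0,\dots,0)$ and $R(\mathcal M)<1$. Put $\bar r=1/R(\mathcal M)\le1/\rho_s$. In (4.1) we have $\sum_jf_j\le2f_1$, and Lemma 2.2 gives $(L-\mu)\bar rf_1\le4$. Since $P_\mu(\bar r)\ge0$,
$$\bar r-1\le\mu\sum_jf_j\bar r^{\,j}\le\frac{8\bar r^{\,s-1}}{\kappa-1}.$$
For each fixed $s$, the gain over the one-sweep rate $-\ln\rho_1\sim2/\kappa$ is thus at most $4+o(1)$ as $\kappa\to\infty$. Method 3.3 avoids this restriction by averaging $A|x|$ while keeping $\Omega|x|$ current.

## 5. Numerical Examples

The numbers below are evaluations of the closed formulas or are taken from [11]. No new iterative experiments are reported.

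**Example 5.1.** For $s=2$, condition (4.2) reads $\kappa\ge3$. With $\rho=(\kappa-1)/(\kappa+3)$, Method 3.3 becomes
$$x^{(k+1)}=\frac{1-\rho}2x^{(k)}+\frac{1+\rho}2|x^{(k)}|-\frac{1+2\rho}L\big(Az^{(k)}+q\big)-\frac{\rho^2}L\big(Az^{(k-1)}+q\big).$$
Here $P_L=(1+\rho\zeta)^2$, so some polynomial factor in Theorem 4.2 is unavoidable.

For general fixed $s$ and $\kappa\to\infty$, formula (3.2) gives $\tau L\to2s$ and $c_j/\tau\to(2s-2j+1)/s^2$. These are the coefficients of [12]. Table 1 shows the gain for $\kappa=100$.

*Table 1: Optimal factors for $\kappa=100$.*

| $s$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $\rho_s$ | 0.9802 | 0.9612 | 0.9432 | 0.9114 | 0.8582 | 0.8182 |
| $\ln\rho_s/\ln\rho_1$ | 1 | 1.98 | 2.92 | 4.64 | 7.64 | 10.03 |

**Example 5.2** (cf. [11, Example 5.1]). Let $A$ be the five-point Laplacian on a $40\times40$ grid plus $\delta I$, and let $z_*>0$. The extreme eigenvalues of $D^{-1}A$ are $1\pm\nu$, where $\nu=4\cos(\pi/41)/(4+\delta)$. Hence $\rho_1=\nu$ and $\rho_2=\nu/(2-\nu)$.

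Corollary 4.1 bounds the asymptotic gain of the Jacobi-type RTMS method (RTMEJ) over its one-sweep version (MEJ). Table 2 compares this bound with the iteration counts in [11, Table 5].

*Table 2: Largest possible and observed gains.*

| $\delta$ | $\rho_1$ | $\rho_2$ | $\ln\rho_2/\ln\rho_1$ | Iterations, MEJ / RTMEJ |
|---|---|---|---|---|
| 0.5 | 0.886 | 0.796 | 1.89 | $119/72=1.65$ |
| 1.5 | 0.725 | 0.569 | 1.76 | $49/32=1.53$ |
| 2.5 | 0.614 | 0.443 | 1.67 | $33/23=1.43$ |

The tuned parameters of [11] already achieve most of the possible gain. For $\delta=0.5$ they are $\omega_1=0.5$ and $\omega_2=0$. The resulting weights $(a'+b')/2=(3/4,1/4)$ coincide with our optimal two-sweep weights in the limit $\kappa\to\infty$.

## 6. Concluding Remarks

For symmetric positive definite problems and stationary scalar parameters, the best worst-case factor obtainable from $s$ sweeps without extrapolation is $(\xi+\xi^s)/(1+\xi^{s+1})$. The gain is nearly linear in $s$ while $s$ is small compared with $\sqrt\kappa$, and it then saturates at the Chebyshev rate. The lower bound comes from problems whose constraints are inactive, so changes of the active set cost nothing in the optimal factor.

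Three questions remain open here:

- Do convex methods still attain $\rho_s$ when (4.2) fails?
- What is the exact worst-case optimum under the constraints $a=a'$ and $b=b'$ of the original RTMS method? We have only bounded it from below.
- What is the corresponding result for triangular splittings or nonsymmetric matrices, where the recurrence no longer reduces to the pencil (4.1) with real $\lambda$?

## References

[1] Z.-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl. **17**, 917-933 (2010).

[2] M. Bashirizadeh and M. Hajarian, *Two-step two-sweep modulus-based matrix splitting iteration method for linear complementarity problems*, Numer. Math. Theor. Meth. Appl. **15**, 592-619 (2022).

[3] R. Boczar, L. Lessard and B. Recht, *Exponential convergence bounds using integral quadratic constraints*, Proc. 54th IEEE Conference on Decision and Control (2015).

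[4] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press (1992).

[5] D. Dmitrishin and A. Khamitova, *Methods of harmonic analysis in nonlinear dynamics*, C. R. Math. Acad. Sci. Paris **351**, 367-370 (2013).

[6] J.-L. Dong and M.-Q. Jiang, *A modified modulus method for symmetric positive-definite linear complementarity problems*, Numer. Linear Algebra Appl. **16**, 129-143 (2009).

[7] P.L. Duren, *Univalent Functions*, Springer (1983).

[8] G.H. Golub and R.S. Varga, *Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods*, Numer. Math. **3**, 147-168 (1961).

[9] B. Kumar, A.K.S. Sengar and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review*, arXiv:2611.23948 (2026).

[10] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26**, 57-95 (2016).

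[11] X. Peng, M. Wang and W. Li, *A relaxation two-sweep modulus-based matrix splitting iteration method for linear complementarity problems*, East Asian J. Appl. Math. **9**, 102-121 (2019).

[12] V. Repnikov, B. Faleichik and A. Moisa, *Stabilized explicit Adams-type methods*, J. Belarusian State Univ. Math. Inform., no. 2, 82-98 (2021).

[13] A. Tannenbaum, *Feedback stabilization of linear dynamical plants with uncertainty in the gain factor*, Internat. J. Control **32**, 1-16 (1980).

[14] V. Ugrinovskii, I.R. Petersen and I. Shames, *A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions*, Automatica **155**, 111129 (2023).

[15] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A.B. Taylor, *An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit*, arXiv:2605.22929 (2026).

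[16] W.M.G. van Bokhoven, *Piecewise-Linear Modelling and Analysis*, Proefschrift, Eindhoven (1981).

[17] S.-L. Wu and C.-X. Li, *Two-sweep modulus-based matrix splitting iteration methods for linear complementarity problems*, J. Comput. Appl. Math. **302**, 327-339 (2016).

[18] G. Zames and P.L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6**, 89-108 (1968).
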